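# Two-mode Networks of Any Shape: Sharp Conditions for Inference under Edge Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

The bipartite β-model gives one parameter to each of the $m$ events and $n$ actors of a two-mode network. Wang, Yan, Jiang and Leng (2022) proved consistency and asymptotic normality of private estimators in this model when $n/m$ is bounded, the parameters grow very slowly, and privacy is understood in a weak sense. We use standard $\epsilon$-edge differential privacy, allow any $2\le m\le n$, and release noisy degrees together with the noisy conjugate of the actor degree sequence. For parameters bounded by $L\ge1$, uniform consistency is possible exactly when $e^{2L}\log n=o(m\min\{1,\epsilon\})$, and our estimator attains the minimax error up to an absolute constant. A debiased estimator is asymptotically normal and efficient when $e^{2L}=o(m\min\{1,\epsilon^2\})$, provided that $n/e^{2L}$ grows polynomially. The requirement on $\epsilon$ cannot be weakened. Inference on the events remains valid when the actor degrees stay bounded.

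**Keywords:** Asymptotic normality, Conditional likelihood, Differential privacy, Minimax rate, Two-mode network

## 1. Introduction

A two-mode network records which actors take part in which events, for example which users post in which forums. Such networks often have far more actors than events, and a typical actor has few links. A single link can be confidential. It is therefore natural to ask how unbalanced and how sparse a network can be, and how strongly its links can be protected, before inference becomes impossible.

Differential privacy (Dwork et al., 2006) makes the protection precise. Hay et al. (2009) studied the private release of degrees. Karwa and Slavković (2016) and Yan (2021) developed inference from noisy degrees for undirected and directed graphs, and Chang et al. (2024) did so from randomly flipped edges. For bounded parameters, Mandal and Nandy (2026) studied private minimax rates in graph and hypergraph β-models under squared Euclidean loss, up to logarithmic factors. In the related Bradley–Terry model, Cai et al. (2026) treated private estimation, and Xia and Gu (2026) obtained private confidence intervals for bounded scores. Without privacy, our model is the Rasch model, for which recent theory can be found in Chen et al. (2023), Yang and Ma (2024) and Peng et al. (2025).

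The closest work is Wang et al. (2022), who asked whether their condition $n/m=O(1)$ and their bounds on the parameters can be relaxed. We answer both questions with a different release and different estimators. Table 1 compares our results with their Corollary 1, whose conditions are weaker than those of their Theorems 2 and 3.

**Table 1.** Results for parameters bounded by $L$. The constant $\eta>0$ is arbitrary.

| | Wang et al. (2022) | This paper |
|---|---|---|
| Privacy | weak edge privacy, $\epsilon\ge4\sqrt{\log n/n}$ | standard edge privacy |
| Shape | $n/m=O(1)$ | $2\le m\le n$ |
| Consistency | $e^{24L}\log n=o(n)$, $e^{8L}\log n=o(\epsilon n)$ | $e^{2L}\log n=o(m\min\{1,\epsilon\})$ |
| Uniform error | $e^{6L}\sqrt{\frac{\log n}{n}}+\frac{e^{2L}\log n}{\epsilon n}$ | $e^{L}\sqrt{\frac{\log n}{m}}+\frac{e^{2L}\log n}{\epsilon m}$ |
| Efficient normal limit | $e^{36L}\log^2n=o(n)$, $e^{12L}\log^2n=o(\epsilon^2n)$ | $e^{2L}=o(m\min\{1,\epsilon^2\})$, $4e^{2L}\le n^{1-\eta}$ |

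Our contributions are as follows. First, we prove a finite-sample error bound for a private conditional likelihood estimator, with no bound on the parameters and no balance between the two modes. Second, we construct a debiased estimator and derive its normal limit, which carries no additional variance from privacy. Third, we prove lower bounds for all private estimators. They show that the error rate, the consistency condition and the privacy level needed for normality are optimal. For example, let $m\asymp n$, let $\epsilon$ be fixed and let $L=\tau\log n$. The earlier ranges $\tau<1/24$ for consistency and $\tau<1/36$ for normality both become $\tau<1/2$, and uniform consistency is impossible for $\tau\ge1/2$.

Several of our tools have earlier sources. Conditioning on the actor degrees is classical (Andersen, 1970), and noisy cumulative degree counts were released by Proserpio et al. (2014). Our debiasing adapts Taylor expansions evaluated on independent samples (Koltchinskii and Li, 2023) and their arrangement on rooted trees (Bonhomme et al., 2026). Reading an information matrix as an electrical network follows Chen (2023) and Han et al. (2026), and bounding currents through level sets appears in Kelner and Maymounkov (2011). Cesari and Colomboni (2026) proved related resistance bounds for the matrices $\Sigma_r$ below.

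Section 2 describes the model. Section 3 presents the release and the first estimator, and Section 4 the debiased estimator. Section 5 gives the lower bounds and Section 6 a discussion. The proofs are in the Appendix.

## 2. A two-mode network model

Let $2\le m\le n$ and $\sigma(t)=e^t/(1+e^t)$. The indicators $x_{ij}$ of a link between event $i$ and actor $j$ are independent, with
$$p_{ij}=\mathbb P(x_{ij}=1)=\sigma(\alpha_i+\beta_j).$$
The degrees are $d_i=\sum_jx_{ij}$ and $b_j=\sum_ix_{ij}$. Put $w_{ij}=p_{ij}(1-p_{ij})$, $v_i=\sum_jw_{ij}$ and $u_j=\sum_iw_{ij}$. In limits, $n\to\infty$, while $m$, $\epsilon$ and the parameters may depend on $n$.

We identify the model by $\sum_i\alpha_i=0$. The parameter used by Wang et al. (2022), who set the last actor parameter to zero, is then
$$\theta=(\alpha_1+\beta_n,\dots,\alpha_m+\beta_n,\ \beta_1-\beta_n,\dots,\beta_{n-1}-\beta_n)^\top .$$
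Estimators of $(\alpha,\beta)$ are converted in the same way. Let $\Theta_L=\{\theta:\|\theta\|_\infty\le L\}$. For $h\in\mathbb R^m$, write $\|h\|_\circ=\max_ih_i-\min_ih_i$. This is a norm on $\mathbf 1^\perp$, where it dominates $\|h\|_\infty$. The Moore–Penrose inverse of $A$ is $A^+$.

The difficulty of estimating $\alpha$ will be measured by
$$N=\min_{i\ne k}\sum_{j=1}^np_{ij}(1-p_{kj}).$$
If all $p_{ij}\le1/2$, then $N$ is within a factor of two of the smallest expected event degree. In general,
$$\frac1{p_{ij}(1-p_{kj})}=1+e^{-\alpha_i-\beta_j}+e^{\alpha_k+\beta_j}+e^{\alpha_k-\alpha_i}.\tag{1}$$
Hence the minimum is attained when $\alpha_i$ is smallest and $\alpha_k$ is largest, and $N\le ne^{-\|\alpha\|_\circ}$. On $\Theta_L$ we have
$$N\ge ne^{-2L}/4,\qquad w_{ij}\ge e^{-2L}/4.\tag{2}$$

Given $b_j=r$, the column $x_j=(x_{ij})_{i\le m}$ has a law that is free of $\beta_j$. Its mean and covariance are $\pi_r(\alpha)$ and $\Sigma_r(\alpha)$, where
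$$Z_r(a)=\sum_{|A|=r}\exp\Big(\sum_{i\in A}a_i\Big),\qquad \pi_r=\nabla\log Z_r,\qquad \Sigma_r=\nabla^2\log Z_r .$$
The conditional information matrix is $H=\sum_j\mathbb E\,\Sigma_{b_j}(\alpha)$.

Let $c_r=\#\{j:b_j\ge r\}$, $r=1,\dots,m$, be the conjugate of the actor degree sequence. Let $P(a)$ be the $m\times m$ matrix with $r$th column $\pi_r(a)-\pi_{r-1}(a)$. Then
$$\mathbb E(d\mid b)=\sum_j\pi_{b_j}(\alpha)=P(\alpha)c.\tag{3}$$
This relation is linear in $(d,c)$, and Lemma 2 shows that $P(a)$ is doubly stochastic. Noise added to $c$ is therefore not amplified, however large $n$ is.

## 3. Differentially private estimation

### 3.1 Differential privacy

A mechanism $Q$ is *$\epsilon$-edge differentially private* if $Q(A\mid G)\le e^\epsilon Q(A\mid G')$ for every measurable set $A$ and all graphs $G,G'$ that differ in one edge.

Fix an integer $B\ge1$. Assign the actors to blocks $s=0,\dots,B-1$ independently and uniformly at random, without looking at the data. Let $d^s$ and $c^s$ be the vectors $d$ and $c$ computed from block $s$. We release
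$$\tilde d^s=d^s+z^s,\qquad \tilde c^s=c^s+y^s\quad(0\le s<B),\qquad \tilde b=b+z,\tag{4}$$
where all noise coordinates are independent centered Laplace variables with scale $3/\epsilon$. The choice $B=1$ suffices in this section.

**Lemma 1.** *The release (4), and every function of it, is $\epsilon$-edge differentially private.*

Indeed, adding a link $(i,j)$ with $j$ in block $s$ increases $d_i^s$, $c^s_{b_j+1}$ and $b_j$ by one and changes nothing else. The output density thus changes by a factor of at most $e^\epsilon$.

### 3.2 A conditional likelihood estimator

Let $\tilde d=\sum_s\tilde d^s$ and $\tilde c=\sum_s\tilde c^s$, and let $\check c$ be the decreasing rearrangement of $\tilde c$. Define $\tilde\alpha$ as the maximizer over $a\in\mathbf 1^\perp$ of
$$a^\top\tilde d-\sum_{r=1}^{m-1}(\check c_r-\check c_{r+1})\log Z_r(a).$$
This function is almost surely strictly concave, so there is at most one maximizer. It is characterized by a noisy version of (3):
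$$\tilde d-P(\tilde\alpha)\check c\in\mathbb R\mathbf 1.\tag{5}$$
If $0<\tilde b_j<m$, let $\Phi_j(a)$ be the solution of $\sum_i\sigma(a_i+\Phi_j(a))=\tilde b_j$, and put $\tilde\beta_j=\Phi_j(\tilde\alpha)$. An actor whose noisy degree falls outside $(0,m)$ does not affect the existence of any other estimate. Estimates that do not exist may be set to zero.

### 3.3 Asymptotic properties

Write
$$\rho(x,t)=\sqrt{\frac tx}+\frac t{\epsilon x}.$$

**Theorem 1.** *There is a constant $C_0$, depending only on $B$, such that the following holds for all $m\ge2$, $n$, $\epsilon$, $\alpha$, $\beta$ and $t\ge\log m$ with $C_0\rho(N,t)\le1$.*

*(i) With probability at least $1-e^{-t}$, $\tilde\alpha$ exists and $\|\tilde\alpha-\alpha\|_\circ\le C_0\rho(N,t)$.*

*(ii) If also $C_0\rho(u_j,t)\le1$, then with probability at least $1-2e^{-t}$ the conclusion of (i) holds, $\tilde\beta_j$ exists, and*
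$$|\tilde\beta_j-\beta_j|\le C_0\{\rho(N,t)+\rho(u_j,t)\}.$$

This theorem does not need $m\le n$. Together with (2), and a union bound over $j$ with $t=2\log n$, it gives the following.

**Corollary 1.** *Let $\theta\in\Theta_L$.*

*(i) If $e^{2L}\log n=o(m\min\{1,\epsilon\})$, then for large $n$, with probability at least $1-2/n$, $\tilde\theta$ exists and*
$$\|\tilde\theta-\theta\|_\infty=O\Big(e^L\sqrt{\frac{\log n}m}+\frac{e^{2L}\log n}{\epsilon m}\Big)=o(1).$$

*(ii) If $e^{2L}\log m=o(n\min\{1,\epsilon\})$, then $\|\tilde\alpha-\alpha\|_\circ=O_p\{\rho(ne^{-2L},\log m)\}=o_p(1)$.*

## 4. The debiased estimator

A second-order expansion of $\tilde\alpha$ leaves terms of size about $1/N$. These may exceed the standard error of a contrast between well-observed events, which can be as small as $n^{-1/2}$. We use the blocks in (4) to remove the bias to any fixed order.

Fix an integer $K\ge2$ and take $B=1+K+\dots+K^K$. Identify the blocks with the nodes of the complete $K$-ary tree of height $K$. The root is $0$ and its children are $1,\dots,K$.

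**Algorithm 1**

1. Compute the estimator (5) from block $0$ alone and call it $a_0$. With $\check c^0$ the decreasing rearrangement of $\tilde c^0$, put
$$\hat H=B\sum_{r=1}^{m-1}(\check c^0_r-\check c^0_{r+1})\Sigma_r(a_0),\qquad G_s(a)=a+B\hat H^+\{\tilde d^s-P(a)\tilde c^s\}\quad(s\ge1).$$
2. For a smooth function $f$, define
$$\mathcal Tf(a_1,\dots,a_K)=\sum_{q=0}^K\frac1{q!}D^qf(a_0)[a_1-a_0,\dots,a_q-a_0].$$
3. Starting from the leaves, compute $a_s=\mathcal TG_s(\mathbf a_s)$ for each $s\ge1$. Here $\mathbf a_s$ lists the outputs of the children of $s$, and $\mathbf a_s=(a_0,\dots,a_0)$ at a leaf.
4. Estimate $\alpha$ by $a_1$, and $\beta_j$ by $\mathcal T\Phi_j(a_1,\dots,a_K)$.
5. Repeat for the $B$ cyclic shifts of the block labels. Let $(\hat\alpha,\hat\beta)$ be the average of the results.

Consider a nonzero contrast
$$\psi=\sum_i\lambda_i\alpha_i+\sum_{j\in J}\kappa_j\beta_j,\qquad \sum_i\lambda_i=\sum_{j\in J}\kappa_j,$$
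with plug-in estimate $\hat\psi$. The coefficients and the set $J$ may depend on $n$, and $J$ may be empty. Put
$$\nu_j=(w_{ij}/u_j)_{i\le m},\qquad \ell=\lambda-\sum_{j\in J}\kappa_j\nu_j,\qquad V=\ell^\top H^+\ell+\sum_{j\in J}\frac{\kappa_j^2}{u_j}.$$
Let $\hat V$ be obtained by replacing $H$ with $\hat H$ and evaluating $\nu_j,u_j$ at $(a_0,\Phi_j(a_0))$. The Cramér–Rao bound for $\psi$, based on the whole network without noise, is
$$V^\circ=\sup_{g,f}\frac{(\sum_i\lambda_ig_i+\sum_{j\in J}\kappa_jf_j)^2}{\sum_{i,j}w_{ij}(g_i+f_j)^2}.\tag{6}$$

**Theorem 2.** *Fix $\eta\in(0,1)$ and $K\ge2/\eta$. Assume that $N\ge n^\eta$ and $\epsilon^2N\to\infty$. Assume also that $|J|=O(1)$ and that $u_j\min\{1,\epsilon^2\}\to\infty$ uniformly over $j\in J$. Then*
$$(\hat\psi-\psi)/\sqrt V\xrightarrow{d}\mathcal N(0,1),\qquad \hat V/V\xrightarrow{p}1.$$
*If in addition $\min_{j\le n}u_j\to\infty$, then $V/V^\circ\to1$.*

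For contrasts among events, no actor is required to have a large degree. For instance, let $m\asymp n^{1/2}$ and $p_{ij}\asymp1/m$. With probability tending to one some actors are isolated, so the joint maximum likelihood estimator does not exist even without noise. Theorem 2 still applies whenever $\epsilon n^{1/4}\to\infty$.

The asymptotic covariance in Wang et al. (2022) is
$$S=\operatorname{diag}(v_1^{-1},\dots,v_m^{-1},u_1^{-1},\dots,u_{n-1}^{-1})+u_n^{-1}\iota\iota^\top,\qquad \iota=(\mathbf 1_m^\top,-\mathbf 1_{n-1}^\top)^\top .$$

**Corollary 2.** *Let $\theta\in\Theta_L$, and fix $\eta\in(0,1)$ and $K\ge2/\eta$. Assume that $e^{2L}=o(m\min\{1,\epsilon^2\})$ and $4e^{2L}\le n^{1-\eta}$. Then, for any set $A$ of coordinates of fixed size,*
$$S_{AA}^{-1/2}(\hat\theta-\theta)_A\xrightarrow{d}\mathcal N(0,I).$$

When $m\le n^{1-\eta}$, the second assumption follows from the first.

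## 5. Lower bounds

The next theorem applies to every private estimator, including those computed from the whole network.

**Theorem 3.** *Let $L\ge1$.*

*(i) There is an absolute constant $c_0>0$ such that all $\epsilon$-edge differentially private estimators $\bar\theta$ and $\bar\alpha$ satisfy*
$$\sup_{\Theta_L}\mathbb P\big(\|\bar\theta-\theta\|_\infty\ge c_0\min\{1,\rho(me^{-2L},\log n)\}\big)\ge\tfrac14,$$
$$\sup_{\Theta_L}\mathbb P\big(\|\bar\alpha-\alpha\|_\circ\ge c_0\min\{1,\rho(ne^{-2L},\log m)\}\big)\ge\tfrac14.$$

*(ii) Let $(\psi,x)$ be $(\beta_1-\beta_n,\,me^{-2L})$ or $(\alpha_1-\alpha_2,\,ne^{-2L})$. Suppose that $x\to\infty$ and $\epsilon^2x=O(1)$, and let $V_n(\theta)>0$ satisfy $\sup_{\Theta_L}V_n=O(1/x)$. Then no $\epsilon$-edge differentially private estimator $\bar\psi$ has $(\bar\psi-\psi)/\sqrt{V_n(\theta)}\xrightarrow{d}\mathcal N(0,1)$ along every sequence in $\Theta_L$.*

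Thus both rates in Corollary 1 are minimax, including their logarithms and their dependence on $L$, and both of its conditions are necessary. When $me^{-2L}\to\infty$, part (ii), applied along subsequences, shows that the requirement $\epsilon^2me^{-2L}\to\infty$ in Corollary 2 is necessary.

## 6. Discussion

We have found the exact range of $(m,n,L,\epsilon)$ in which private uniform consistency is possible, and the privacy level at which efficient normal inference stops. The upper bounds concern the release (4). We do not claim that the moment or denoised estimators of Wang et al. (2022) attain them.

Two questions remain. Corollary 2 leaves out the regime $e^{2L}=n^{1-o(1)}$, where the order $K$ in our proof would have to grow. Also, the number of blocks increases quickly with $K$, so Algorithm 1 is mainly a theoretical construction. We have not studied its numerical performance, and a correction that needs fewer blocks would be useful.

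## Appendix A.

Constants $C$ depend at most on $B$ and may change from line to line. The standard basis vectors are $e_i$. If $A$ is symmetric and $A\mathbf 1=0$, then
$$g^\top Ah=-\sum_{l<l'}A_{ll'}(g_l-g_{l'})(h_l-h_{l'}).\tag{7}$$

### A.1 Preliminary lemmas

**Lemma 2.** *The matrix $P(a)$ is doubly stochastic. Let $f$ be an entry $P_{ir}$, or $-\Sigma_{r,ik}$ with $i\ne k$ and $1\le r<m$. Then $f>0$ and, with $C_q=4(100q)^q$,*
$$|D^qf(a)[h_1,\dots,h_q]|\le C_qf(a)\prod_{t=1}^q\|h_t\|_\circ\qquad(q\ge1).$$
*In particular, $|\log f(a+h)-\log f(a)|\le C_1\|h\|_\circ$.*

**Proof** Put $\gamma_r=\log(Z_r/Z_{r-1})$, so that $\nabla\gamma_r$ is the $r$th column of $P$. Put $\Delta_r=1-Z_{r-1}Z_{r+1}/Z_r^2$, with $\Delta_0=\Delta_m=1$. A superscript $(i)$ means that event $i$ is deleted.

From $\pi_{r,i}=e^{a_i}Z^{(i)}_{r-1}/Z_r$ and $1-\pi_{r,i}=Z_r^{(i)}/Z_r$ we get
$$P_{ir}=\pi_{r,i}(1-\pi_{r-1,i})\Delta^{(i)}_{r-1}.\tag{8}$$
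We also have $(r+1)Z_{r+1}/Z_r=\sum_ie^{a_i}(1-\pi_{r,i})$. Subtract this from the same identity for $r-1$, multiply by $Z_{r-1}/Z_r$ and use (8). The result is
$$(r+1)\Delta_r=1+\sum_i\pi_{r,i}^2\Delta^{(i)}_{r-1},\qquad1\le r\le m.\tag{9}$$
By induction $\Delta_r>0$, and so $P_{ir}>0$. The rows and columns of $P$ sum to one because $\pi_0=0$, $\pi_m=\mathbf 1$ and $\mathbf 1^\top\pi_r=r$.

Now let $\zeta\in\mathbb C^m$ with $\|\zeta\|_\infty\le1/100$, and let a prime denote evaluation at $a+\zeta$. We show by induction on $m$ that
$$Z_r'\ne0,\qquad|\Delta_r'|\le2\Delta_r,\qquad|P_{ir}'|\le3P_{ir}.\tag{10}$$
This is clear for $m=1$. For $1\le r<m$ we have $\pi_{r,i}=\sigma(a_i-\gamma_r^{(i)})$. Integrating the bound on $P^{(i)}$ along the segment from $a$ to $a+\zeta$ shows that the argument of $\sigma$ changes by some $\tau$ with $|\tau|\le0.04$. Writing $\pi=\pi_{r,i}$, we obtain $Z_r'=(Z_r^{(i)})'\{1+e^\tau\pi/(1-\pi)\}\ne0$ and
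$$|\pi'-\pi|=\pi(1-\pi)\frac{|e^\tau-1|}{|1+\pi(e^\tau-1)|}\le\frac{\pi(1-\pi)}{20}.$$
Both conclusions are trivial for $r=0,m$. They imply $|\pi'|^2\le\pi^2+\pi(1-\pi)/2$.

Since $\pi_{r-1,i}\le\pi_{r,i}$, equation (8) gives $\sum_i\pi_{r,i}(1-\pi_{r,i})\Delta_{r-1}^{(i)}\le1$. The algebraic identity (9) also holds at $a+\zeta$, so
$$(r+1)|\Delta_r'|\le1+2\sum_i\pi_{r,i}^2\Delta_{r-1}^{(i)}+1=2(r+1)\Delta_r .$$
By (8), $|P_{ir}'|\le2(1.05)^2P_{ir}\le3P_{ir}$. This proves (10).

Finally, $-\Sigma_{r,ik}=\pi_{r,i}(1-\pi_{r,i})P^{(i)}_{kr}$. Hence $f>0$ and $|f(a+\zeta)|\le4f(a)$ in all cases. Cauchy's estimate gives the derivative bound with $\|h_t\|_\infty$. Since $f$ is invariant under shifts along $\mathbf 1$, each $h_t$ may be centered first. ∎

Call a matrix *admissible with weights $\mu$* if it equals $\sum_{r=1}^{m-1}\mu_r\bar\Sigma_r$, where the $\mu_r\ge0$ are not all zero and $\bar\Sigma_r$ is an average of matrices $\Sigma_r(a)$ with $\|a-\alpha\|_\circ\le1$. It is the Laplacian of a complete graph with positive weights.

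For $i\ne k$ with $\alpha_i\le\alpha_k$, define
$$N_{ik}(\mu)=N_{ki}(\mu)=\sum_r\mu_r\,\mathbb P(x_{ij}=1,x_{kj}=0\mid b_j=r).$$
The matrix $H$ is admissible, and for its weights these numbers are $N_{ik}:=\sum_jp_{ij}(1-p_{kj})\ge N$.

**Lemma 3.** *Let $M$ be admissible with weights $\mu$, and let $N(\mu)=\min_{i\ne k}N_{ik}(\mu)$. Then $\|M^+y\|_\circ\le e^2\|y\|_\circ/N(\mu)$ for all $y$, and the nonzero eigenvalues of $M$ are at least $e^{-2}N(\mu)$. Moreover, $g=M^+(e_i-e_k)$ satisfies*
$$\|g\|_\circ=g^\top Mg\le2e^2/N_{ik}(\mu).$$

**Proof** We first show that, if $h$ is largest at $i$ and smallest at $k$, then
$$(Mh)_i-(Mh)_k\ge e^{-2}N_{ik}(\mu)\|h\|_\circ.\tag{11}$$
By linearity we may take $M=\Sigma_r(a)$, $h_i=1$ and $h_k=0$. Let $x$ follow the conditional law of a column with sum $r$ and parameter $a$. Let $p_{10}$ and $p_{01}$ be the probabilities that $(x_i,x_k)$ equals $(1,0)$ and $(0,1)$. Put
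$$Y=\mathbb E(h^\top x\mid x_i,x_k)-\sum_{l\ne i,k}h_l\pi_{r-1,l}^{(ik)}.$$
On the states $(1,0)$, $(0,1)$, $(1,1)$ and $(0,0)$, whenever they are possible, $Y$ equals $1$, $0$, $1-\sum_lh_lP^{(ik)}_{l,r-1}$ and $\sum_lh_lP^{(ik)}_{lr}$ respectively. Thus $0\le Y\le1$, and
$$(Mh)_i-(Mh)_k=\operatorname{Cov}(x_i-x_k,Y)=p_{10}(1-\mathbb EY)+p_{01}\mathbb EY\ge\min\{p_{10},p_{01}\}.$$
In $p_{10}=\pi_{r,i}(1-\pi^{(i)}_{r-1,k})$, each factor is either one or the logistic function of a quantity that moves by at most $\|a-\alpha\|_\circ$ between $\alpha$ and $a$. So $p_{10}$ is at least $e^{-2}$ times its value at $\alpha$, and likewise for $p_{01}$. At $\alpha$, their ratio is $e^{\alpha_i-\alpha_k}$. This proves (11).

The first two claims follow by applying (11) to $M^+y$ and to eigenvectors. By the maximum principle, $g$ is largest at $i$ and smallest at $k$. Hence $\|g\|_\circ=g_i-g_k=g^\top Mg$, and (11) gives the last claim. ∎

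Cut $[\min_i\alpha_i,\max_i\alpha_i]$ into consecutive intervals of length one, the last possibly shorter. A *bin* is a nonempty set consisting of the events whose parameters lie in one interval.

Suppose that $l,l''$ share a bin and $\|a-\alpha\|_\circ\le1$. Exchanging $a_l$ and $a_{l''}$ moves $a$ by at most $4$ in $\|\cdot\|_\circ$. By symmetry and Lemma 2,
$$|\Sigma_{r,ll'}(a)|\le C|\Sigma_{r,l''l'}(a)|\qquad(l'\ne l,l'').\tag{12}$$

**Lemma 4.** *Let $M$ be admissible.*

*(i) For $g=M^+(e_i-e_k)$ and every bin $I$, we have $\sum_{l\in I}\sum_{l'}|M_{ll'}||g_l-g_{l'}|\le C$.*

*(ii) Let $A$ be symmetric, with $A\mathbf 1=0$ and $|A_{ll'}|\le\omega|M_{ll'}|$ for $l\ne l'$. If $|h_l-h_{l'}|\le\phi_l+\phi_{l'}$ for all $l,l'$, then $\|M^+Ah\|_\circ\le C\omega\sum_I\max_{l\in I}\phi_l$.*

**Proof** Put $\bar M_{l'}=\min_{l\in I\setminus\{l'\}}|M_{ll'}|$, or zero if this set is empty, and $T=|I|\sum_{l'}\bar M_{l'}$. Draw $l$ uniformly from $I$ and, independently, $l'$ with probability proportional to $\bar M_{l'}$. Let $U=g_l$ and $U'=g_{l'}$. By (12), the sum in (i) is at most $CT\,\mathbb E|U-U'|$.

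For any real $t$, summing $Mg=e_i-e_k$ over the set $\{g>t\}$ shows that the currents $|M_{ll'}||g_l-g_{l'}|$ on edges leaving this set add up to at most one. The same holds for $\{g\ge t\}$. Each edge corresponds to at most two ordered pairs, so
$$\mathbb E\big[|U-U'|;\ \min(U,U')\le t\le\max(U,U')\big]\le4/T.$$
Let $t$ and $t'$ be medians of $U$ and $U'$. Given $U$, the point $t'$ lies between $U$ and $U'$ with probability at least $1/2$. Hence $\mathbb E|U-t'|\le8/T$. In the same way, $\mathbb E|U'-t'|\le\mathbb E|U'-t|\le8/T$. Adding these bounds proves (i).

For (ii), note that $(M^+Ah)_i-(M^+Ah)_k=g^\top Ah$, and apply (7) and (i). ∎

Let $\xi$ be the sum of $x_j-\pi_{b_j}(\alpha)$ over a set of actors, let $M(a)$ be the sum of $\Sigma_{b_j}(a)$ over the same set, and put $M=M(\alpha)$. Taylor's formula, (7) and Lemma 2 give
$$\log\mathbb E(e^{g^\top\xi}\mid b)=\int_0^1(1-\tau)\,g^\top M(\alpha+\tau g)g\,d\tau=\tfrac12\,g^\top Mg\;e^{O(\|g\|_\circ)}.\tag{13}$$
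Suppose that $M\ne0$, and take $g=M^+(e_i-e_k)$ and $R=g^\top Mg=\|g\|_\circ$. By (13), $\log\mathbb E(e^{\tau g^\top\xi}\mid b)\le C\tau^2R$ for $|\tau|\le1/R$. Chernoff's bound yields
$$\mathbb P\big\{|(M^+\xi)_i-(M^+\xi)_k|>C(\sqrt{Rt}+Rt)\,\big|\,b\big\}\le2e^{-t}\qquad(t>0).\tag{14}$$

### A.2 Proof of Theorem 1

Let $\xi=d-P(\alpha)c$ and $M(a)$ be as above, using all actors, and let $\mu_r=\#\{j:b_j=r\}$. Each $N_{ik}(\mu)$ is a sum of independent $[0,1]$-valued variables with mean $N_{ik}$. It is therefore below $N_{ik}/2$ with probability at most $e^{-N/8}$.

Recall that $N\ge C_0^2t$ and $t\ge\log m$, and take $C_0$ large. By this bound, (14), the Laplace tails and a union bound, the following hold for all $i\ne k$ with probability at least $1-e^{-t}$:
$$N_{ik}(\mu)\ge\frac{N_{ik}}2,\qquad|h^0_i-h^0_k|\le C\sqrt{\frac t{N_{ik}}},\qquad\|\tilde d-d\|_\infty+\|\tilde c-c\|_\infty\le\frac{Ct}\epsilon,$$
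where $h^0=M^+\xi$. We work on this event. Since $c$ is nonincreasing, $\|\check c-c\|_\infty\le\|\tilde c-c\|_\infty$.

Let $\chi_i$ be the distance from $\alpha_i$ to the nearer of $\min\alpha$ and $\max\alpha$. If $\alpha_i\le\alpha_k$, the first term on the right of (1) is at most the last. Each of the last three terms grows by a factor of at least $e^{\min(\chi_i,\chi_k)}$ when $(\alpha_i,\alpha_k)$ is replaced by $(\min\alpha,\max\alpha)$. Therefore
$$N_{ik}\ge\tfrac12Ne^{\min(\chi_i,\chi_k)}.$$
It follows that $|h_i^0-h_k^0|\le\phi_i+\phi_k$ with $\phi_i=C\sqrt{t/N}\,e^{-\chi_i/2}$. Summing a geometric series gives $\sum_I\max_{i\in I}\phi_i\le C\sqrt{t/N}$.

For $h\in\mathbf 1^\perp$ with $\|h\|_\circ\le1$, the matrix $M_h=\int_0^1M(\alpha+\tau h)\,d\tau$ is admissible with weights $\mu$. It satisfies $M_hh=\{P(\alpha+h)-P(\alpha)\}c$. Thus $\alpha+h$ solves (5) if and only if $h$ is a fixed point of
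$$\Gamma(h)=M_h^+Mh^0+M_h^+\{\tilde d-d-P(\alpha+h)(\check c-c)\}.$$
By Lemmas 2 and 4(ii), the first term has norm at most $C\sqrt{t/N}$. Because $P$ is stochastic, Lemma 3 bounds the second by $Ct/(\epsilon N)$. Hence $\|\Gamma(h)\|_\circ\le C_0\rho(N,t)\le1$. The map $\Gamma$ is continuous, so Brouwer's theorem proves (i).

For (ii), put $\zeta_j=(\tilde b_j-\mathbb Eb_j)/u_j$. The derivative of $\tau\mapsto\sum_i\sigma(\alpha_i+\beta_j+\tau)$ lies between $u_je^{-|\tau|}$ and $u_je^{|\tau|}$. So if $|\zeta_j|\le1/2$, then $\Phi_j$ is defined and
$$\Phi_j(\alpha)-\beta_j=\zeta_j+O(\zeta_j^2).\tag{15}$$
By Bernstein's inequality and the Laplace tail, $|\zeta_j|\le C\rho(u_j,t)\le1/2$ with probability at least $1-e^{-t}$. Finally, $-\nabla\Phi_j$ is a probability vector, so $|\Phi_j(\tilde\alpha)-\Phi_j(\alpha)|\le\|\tilde\alpha-\alpha\|_\infty$. ∎

### A.3 Proofs for Theorem 2

We first bound the information lost by conditioning.

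**Lemma 5.** *Let $H_j=\mathbb E\,\Sigma_{b_j}(\alpha)$ and $H_j^\circ=u_j\{\operatorname{diag}(\nu_j)-\nu_j\nu_j^\top\}$. Then $(1-u_j^{-1})H_j^\circ\preceq H_j\preceq H_j^\circ$.*

**Proof** We drop the index $j$ from $x,p,w,b,u$. Both matrices annihilate $\mathbf 1$, so consider $g$ with $\sum_lw_lg_l=0$. Let $Y=g^\top(x-p)$ and $\varphi(b)=\mathbb E(Y\mid b)$. Then $\operatorname{Var}Y=g^\top H_j^\circ g$, and $T:=\operatorname{Var}\varphi(b)=g^\top(H_j^\circ-H_j)g\ge0$. Put
$$D_l=\frac{\mathbb E\{\varphi(b)(x_l-p_l)\}}{w_l},\qquad D_{lk}=\frac{\mathbb E\{\varphi(b)(x_l-p_l)(x_k-p_k)\}}{w_lw_k}.$$
These are the expected first forward difference of $\varphi$ at $b-x_l$ and the expected second difference at $b-x_l-x_k$. Hence $D_l-D_k=(p_k-p_l)D_{lk}$. Bessel's inequality gives $\sum_{l<k}w_lw_kD_{lk}^2\le T$.

Now $T=\sum_lw_lg_l(D_l-\bar D)$, where $\bar D=\sum_lw_lD_l/u$. By the Cauchy–Schwarz inequality,
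$$T^2\le\frac{\operatorname{Var}Y}u\sum_{l<k}w_lw_k(D_l-D_k)^2\le\frac{T\operatorname{Var}Y}u .$$
So $T\le u^{-1}\operatorname{Var}Y$. ∎

**Proof of Theorem 2** Let $\delta=N^{-1/2}$. The symbol $\tilde O$ hides constants and fixed powers of $\log n$, so $\tilde O(\delta)=o(1)$. Norms $\|\cdot\|$ of linear and multilinear maps on $\mathbf 1^\perp$ are induced by $\|\cdot\|_\circ$. Since $\|\alpha\|_\circ\le\log n$, there are $O(\log n)$ bins. Put
$$H_s(a)=B\sum_{j\in\text{block }s}\Sigma_{b_j}(a),\qquad H_s=H_s(\alpha),\qquad\xi_s=B\{d^s-P(\alpha)c^s\}.$$
In Steps 1–5 we fix one cyclic shift of the labels.

*Step 1: the blocks carry nearly equal information.* For $g=H^+(e_i-e_k)$, put
$$A_l=\max_r\sum_{l'}|\Sigma_{r,ll'}(\alpha)||g_l-g_{l'}|,\qquad F_l=\sum_{l'}|H_{ll'}||g_l-g_{l'}|.$$
Lemma 4(i) gives $\sum_lF_l\le C\log n$. Lemma 3 and duality give $\|g\|_1\le C/N$.

The off-diagonal entries in a row of $\Sigma_r$ have absolute sum at most $1/4$. By (12), $|\Sigma_{r,ll'}|\le C/|I\setminus\{l\}|$ for $l'\ne l$ in a bin $I$. Thus $\sum_{l'\ne l}\max_r|\Sigma_{r,ll'}|\le C\log n$, and so
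$$\sum_lA_l\le C\|g\|_1\log n\le C\log n/N.$$

With the blocks and $b$ both random, $(H_sg)_l$ has mean $(Hg)_l$ and is a sum of $n$ independent terms. These are bounded by $BA_l$, and their second moments add up to at most $BA_lF_l$. By Bernstein's inequality, with probability tending to one and simultaneously for all $i,k,s$,
$$\|(H_s-H)g\|_1\le C\sum_l\big(\sqrt{A_lF_l\log n}+A_l\log n\big)=\tilde O(\delta).$$
By duality, $\|H^+H_s-I\|=\tilde O(\delta)$.

*Step 2: the pilot.* By Chernoff's bound, the value of $N$ for block $0$ is at least $N/(2B)$ with probability tending to one. Theorem 1(i) with $t=\log n$ then gives $\|a_0-\alpha\|_\circ=\tilde O(\delta)$. By Lemmas 2 and 4(ii), $\|H_s^+H_s(a_0)-I\|=\tilde O(\delta)$.

The matrix $\hat H-H_0(a_0)$ is the Jacobian at $a_0$ of $a\mapsto BP(a)(\check c^0-c^0)$. With probability tending to one, $\|\check c^0-c^0\|_\infty\le C\log n/\epsilon$. Lemmas 2 and 3 then give
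$$\|H^+\{\hat H-H_0(a_0)\}\|=\tilde O(1/(\epsilon N))=\tilde O(\delta).$$

Let $\mathcal F$ be generated by the blocks, $b$, $\tilde b$, and the data and noise of block $0$. Combining these bounds, and using Lemmas 2 and 4(ii) again, we have on an $\mathcal F$-measurable event of probability tending to one
$$\|H^+\hat H-I\|=\tilde O(\delta),\qquad\|\hat H^+H_s(a_0)-I\|=\tilde O(\delta),\qquad\|\hat H^+D^qH_s(a)\|=\tilde O(1),\tag{16}$$
for $0\le q\le K$ and $\|a-\alpha\|_\circ\le1$. In Steps 3–5 we work on this event, and means and variances are conditional on $\mathcal F$.

If $A$ is symmetric and $A\mathbf 1=0$, then $\hat H^+A$ is self-adjoint for the inner product defined by $\hat H$. Its norm for that inner product equals its spectral radius, which is at most $\|\hat H^+A\|$. Hence $\hat H$ and $H_s$ are $(1+\tilde O(\delta))H$ as quadratic forms. Writing $|f|_*^2=f^\top H^+f$ for $f\in\mathbf 1^\perp$, we also obtain
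$$|A\hat H^+f|_*\le2\|\hat H^+A\|\,|f|_*,\qquad\|\hat H^+f\|_2^2\le C|f|_*^2/N,\tag{17}$$
where the second bound uses Lemma 3.

*Step 3: size and bias.* Let $\bar G_s(a)=a+B\hat H^+\{P(\alpha)-P(a)\}c^s$. This map is $\mathcal F$-measurable, fixes $\alpha$, and has derivative $I-\hat H^+H_s(a)$. The recursion reads
$$a_s=\mathcal T\bar G_s(\mathbf a_s)+\hat H^+\xi_s+B\hat H^+\{z^s-\mathcal TP(\mathbf a_s)y^s\}.\tag{18}$$
The $K$ entries of $\mathbf a_s$ come from disjoint subtrees. Given $\mathcal F$, they and the centered vectors $\xi_s,z^s,y^s$ are mutually independent.

By Lemma 2, $\mathcal TP(\mathbf a_s)$ is bounded entrywise in absolute value by $WP(a_0)$, where $W=C(1+\max_t\|\mathbf a_{s,t}-a_0\|_\circ)^K$. Since $P(a_0)$ is doubly stochastic, the $\ell_\infty$ and $\ell_2$ operator norms of $\mathcal TP(\mathbf a_s)$ are at most $W$.

By (14) with $R\le C/N$, and by (16), $\|\hat H^+\xi_s\|_\circ=\tilde O(\delta)$ in every fixed $L^p$. By Lemma 3 and (16), the last term of (18) has norm at most $C(\|z^s\|_\infty+W\|y^s\|_\infty)/N$. Induction from the leaves now gives
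$$\|a_s-a_0\|_\circ=\tilde O(\delta)\quad\text{in every fixed }L^p.\tag{19}$$

The map $\mathcal T\bar G_s$ is affine in each argument. Its derivative in argument $t$ has the form $\hat H^+A^{(t)}$, where $A^{(t)}$ is symmetric, annihilates $\mathbf 1$, and depends only on the other arguments. The contribution of order $q=1$ is $I-\hat H^+H_s(a_0)$, and every other contribution contains a factor $\mathbf a_{s,t'}-a_0$. By (16), $\|\hat H^+A^{(t)}\|=\tilde O(\delta)$ at arguments within $\tilde O(\delta)$ of $a_0$. By (19), the same bound holds in $L^2$ at the random arguments.

Independence gives $\mathbb Ea_s=\mathcal T\bar G_s(\mathbb E\mathbf a_s)$, and Taylor's theorem gives $\mathcal T\bar G_s(\alpha,\dots,\alpha)=\alpha+\tilde O(\delta^{K+1})$. Changing one argument at a time,
$$\|\mathbb Ea_s-\alpha\|_\circ\le\tilde O(\delta)\max_t\|\mathbb E\mathbf a_{s,t}-\alpha\|_\circ+\tilde O(\delta^{K+1}).$$
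There are $K$ levels below the root, and $\delta^K\le1/n$. Hence
$$\|\mathbb Ea_s-\alpha\|_\circ=\tilde O(\delta^{K+1})=o(1/n),\qquad s=1,\dots,K.\tag{20}$$

*Step 4: variance.* We claim that, uniformly in $f\in\mathbf 1^\perp$,
$$\operatorname{Var}(f^\top a_s)\le C|f|_*^2,\qquad\operatorname{Var}\{f^\top(a_s-H^+\xi_s)\}=o(|f|_*^2).\tag{21}$$
Since $\operatorname{Cov}\xi_s=BH_s\preceq2BH$, the second bound implies the first. Suppose that the first holds for the entries of $\mathbf a_s$, as it trivially does at a leaf. We treat the three terms of (18) in turn.

The Efron–Stein inequality bounds the variance of a function of independent arguments by the sum of its expected variances in each argument. Together with (17), it gives
$$\operatorname{Var}\{f^\top\mathcal T\bar G_s(\mathbf a_s)\}\le C\sum_t\mathbb E|A^{(t)}\hat H^+f|_*^2=\tilde O(\delta^2)|f|_*^2 .$$
Next, $f^\top(\hat H^+-H^+)\xi_s=\{(H-\hat H)\hat H^+f\}^\top H^+\xi_s$ has variance $\tilde O(\delta^2)|f|_*^2$, again by (17). The noise term has variance at most
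$$C\epsilon^{-2}(1+\mathbb EW^2)\|\hat H^+f\|_2^2\le C|f|_*^2/(\epsilon^2N)=o(|f|_*^2).$$
This proves (21).

By (7), $h^\top Hh\le mn\|h\|_\circ^2$, so $|f^\top h|\le n|f|_*\|h\|_\circ$. Since $\ell\in\mathbf 1^\perp$, (20) and (21) yield
$$\ell^\top(a_1-\alpha)=\ell^\top H^+\xi_1+o_p(\sqrt V).\tag{22}$$

*Step 5: the actors.* Let $j\in J$. With $\zeta_j$ as in (15), the event $|\zeta_j|\le u_j^{-1/4}$ is $\mathcal F$-measurable and has probability tending to one. We restrict to it.

The probability vector $\nu(a)=-\nabla\Phi_j(a)$ has entries proportional to $\sigma'(a_l+\Phi_j(a))$. Hence $\nu_l(a_0)=(1+o(1))\nu_{jl}$ uniformly in $l$. Moreover, for $q\le K$,
$$|D^q\nu_l(a)[h_1,\dots,h_q]|\le C\nu_l(a)\prod_t\|h_t\|_\infty .\tag{23}$$
This follows by induction on $q$. The bounds of lower order, summed over $l$, control the first $q$ derivatives of $\Phi_j$. Each derivative of $\sigma'$ is bounded by a multiple of $\sigma'$, so the chain and quotient rules give (23).

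Consider $Y=\mathcal T\Phi_j(a_1,\dots,a_K)+\nu_j^\top(a_1-\alpha)$. By independence, (20), (23) and Taylor's theorem, $\mathbb EY=\Phi_j(\alpha)+o(1/n)$.

The gradient $f$ of $Y$ in any one argument depends only on the other arguments and sums to zero. By (19) and (23), it satisfies $|f_l|\le W'\nu_{jl}$ with $\mathbb EW'^2=o(1)$. For $u_j\ge2$ and every $g$, Lemma 5 gives
$$|f^\top g|\le W'\sum_l\nu_{jl}|g_l-\nu_j^\top g|\le W'(g^\top H_j^\circ g/u_j)^{1/2}\le W'(2g^\top Hg/u_j)^{1/2}.$$
So $|f|_*^2\le2W'^2/u_j$. By the Efron–Stein inequality and (21), $\operatorname{Var}Y=o(1/u_j)$. Now (15) and $\epsilon^2u_j\to\infty$ give
$$\mathcal T\Phi_j(a_1,\dots,a_K)-\beta_j=\frac{b_j-\sum_ip_{ij}}{u_j}-\nu_j^\top(a_1-\alpha)+o_p(u_j^{-1/2}).\tag{24}$$

*Step 6: conclusion.* Combine (22) and (24) and average over the shifts. Each block occupies node $1$ once, and $B^{-1}\sum_s\xi_s=\xi:=d-P(\alpha)c$. Therefore
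$$\frac{\hat\psi-\psi}{\sqrt V}=g^\top\xi+\sum_{j\in J}\frac{\kappa_j(b_j-\sum_ip_{ij})}{u_j\sqrt V}+o_p(1),\qquad g=\frac{H^+\ell}{\sqrt V}.$$
We have $g^\top Hg\le1$, so $\|g\|_\circ\le C\delta$ by Lemma 3. Pass to a subsequence along which $g^\top Hg\to\tau^2$. By (13) and Step 1, the conditional law of $g^\top\xi$ given $b$ converges in probability to $\mathcal N(0,\tau^2)$.

The second term is a function of $b$. It is also a sum of independent centered variables bounded by $\max_{j\in J}u_j^{-1/2}$, with total variance $1-g^\top Hg$. By Lindeberg's theorem it converges to $\mathcal N(0,1-\tau^2)$. The limit of the sum is thus $\mathcal N(0,1)$ along every such subsequence, which proves the first claim.

Step 5 also shows that $\hat u_j/u_j\to1$ and $|\hat\nu_j-\nu_j|_*=o(u_j^{-1/2})$ on our event. Since $\hat H=(1+o(1))H$ as quadratic forms, $\hat V/V\xrightarrow{p}1$.

Finally, let $H^\circ=\sum_jH_j^\circ$. The denominator in (6) equals $g^\top H^\circ g+\sum_ju_j(f_j+\nu_j^\top g)^2$, and the numerator is the square of $\ell^\top g+\sum_{j\in J}\kappa_j(f_j+\nu_j^\top g)$. Hence
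$$V^\circ=\ell^\top(H^\circ)^+\ell+\sum_{j\in J}\kappa_j^2/u_j.$$
If $\min_ju_j\to\infty$, Lemma 5 gives $V/V^\circ\to1$. ∎

### A.4 Proof of Corollary 2

A nonzero linear combination of the coordinates $\theta_A$ is a contrast with boundedly many nonzero coefficients $(\lambda,\kappa)$, where $\kappa_n=\sum_i\lambda_i-\sum_{j<n}\kappa_j$. Its variance under $S$ is
$$V_S=\sum_i\lambda_i^2/v_i+\sum_{j\le n}\kappa_j^2/u_j.$$
By (2), all the assumptions of Theorem 2 hold. That theorem allows the coefficients to depend on $n$, so by the Cramér–Wold device it suffices to show that $V^\circ/V_S\to1$.

Take $g_i=\lambda_i/v_i$ and $f_j=\kappa_j/u_j$ in (6). The numerator is $V_S^2$. The denominator is $V_S+2\sum_{i,j} w_{ij}g_if_j=(1+o(1))V_S$, since all $v_i$ and $u_j$ diverge. Thus $V^\circ\ge(1-o(1))V_S$.

Conversely, the Cauchy–Schwarz inequality gives $V^\circ\le\sum_{i,j}\phi_{ij}^2/w_{ij}$ for every array $\phi$ with row sums $\lambda$ and column sums $\kappa$. Put $r_i=\sum_jw_{ij}f_j$ and $r_j'=\sum_iw_{ij}g_i$. Both vectors sum to $T=\sum_i\lambda_i$, and $\|r\|_2^2+\|r'\|_2^2=O(V_S)$. The array
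$$\phi_{ij}=w_{ij}(g_i+f_j)-\phi'_{ij},\qquad\phi_{ij}'=\frac{r_i}n+\frac{r_j'}m-\frac T{mn},$$
has the required sums. By (2) and $T^2\le m\|r\|_2^2$,
$$\sum_{i,j}\phi_{ij}'^2/w_{ij}=O(e^{2L}V_S/m)=o(V_S).$$
Hence $V^\circ\le(1+o(1))V_S$. ∎

### A.5 Proof of Theorem 3

We use the packing and coupling method of Hardt and Talwar (2010) and Acharya et al. (2021). Let $\theta^0=-L\mathbf 1$, and obtain $\theta^k\in\Theta_L$ by raising one coordinate by $\tau\in(0,1]$. In the actor case we use the $M=n-1$ actor coordinates and put $x=me^{-2L}$. In the event case we use the $M=m$ event coordinates and put $x=ne^{-2L}$. Let $\bar x=\max\{1,x\}$.

Under $\theta^0$, the weights $w_{ij}$ of the affected links add up to at most $2\bar x$. Each affected probability changes by at most $2\tau w_{ij}$. So the likelihood ratio has second moment at most $e^{8\bar x\tau^2}$. Also, the two graphs can be coupled to differ in at most $4\bar x\tau$ links on average, and hence in at most $16\bar x\tau$ links with probability at least $3/4$. For every event $E$ determined by a private output, the Cauchy–Schwarz inequality and repeated use of the privacy inequality give
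$$\mathbb P_k(E)^2\le e^{8\bar x\tau^2}\mathbb P_0(E),\qquad\mathbb P_k(E)\le\tfrac14+e^{16\epsilon\bar x\tau}\mathbb P_0(E).\tag{25}$$

(i) Suppose that the error is below $\tau/2$ with probability at least $3/4$ at each of $\theta^0,\dots,\theta^M$. The corresponding events $E_0,\dots,E_M$ are disjoint, so $\mathbb P_0(E_k)\le1/(4M)$ for some $k\ge1$. By (25),
$$8\bar x\tau^2\ge\log(2M)\qquad\text{and}\qquad16\epsilon\bar x\tau\ge\log(2M).$$
At least one of these fails for $\tau=\min\{1,\rho(\bar x,\log 2M)\}/40$. We have $2M\ge n$ in the actor case and $2M\ge m$ in the event case. If $x<1$, then $\tau\ge\sqrt{\log2}/40$. This proves (i).

(ii) Fix $t>0$, let $\tau=t/\sqrt x$, and let $\theta^1$ raise the coordinate of the first actor or the first event. Put $E=\{\bar\psi>\psi(\theta^0)+\tau\}$. If the normal limit held along both sequences, we would have $\mathbb P_1(E)\to1/2$ and $\limsup\mathbb P_0(E)\le e^{-c_1t^2}$, with $c_1>0$ not depending on $t$. Since $\epsilon\sqrt x$ is bounded, (25) would give $1/4\le e^{c_2t-c_1t^2}$ for a constant $c_2$ and all $t>0$. This is false for large $t$. ∎

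## References

Acharya, J., Sun, Z., and Zhang, H. (2021). Differentially private Assouad, Fano, and Le Cam. *Algorithmic Learning Theory*.

Andersen, E. B. (1970). Asymptotic properties of conditional maximum-likelihood estimators. *Journal of the Royal Statistical Society B*, **32**, 283–301.

Bonhomme, S., Jochmans, K., Newey, W. K., and Weidner, M. (2026). Higher-order Neyman orthogonality in moment-condition models. arXiv:2605.10842.

Cai, T. T., Chakraborty, A., and Wang, Y. (2026). Optimal differentially private ranking from pairwise comparisons. *Journal of the American Statistical Association*.

Cesari, T. and Colomboni, R. (2026). Sharp normalized covariance bounds and constant-stretch correlated sampling on the hypersimplex. arXiv:2607.13990.

Chang, J., Hu, Q., Kolaczyk, E. D., Yao, Q., and Yi, F. (2024). Edge differentially private estimation in the β-model via jittering and method of moments. *The Annals of Statistics*, **52**.

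Chen, Y. (2023). Ranking from pairwise comparisons in general graphs and graphs with locality. arXiv:2304.06821.

Chen, Y., Li, C., Ouyang, J., and Xu, G. (2023). Statistical inference for noisy incomplete binary matrix. *Journal of Machine Learning Research*, **24**.

Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *Theory of Cryptography Conference*, 265–284.

Han, R., Luo, Y., and Xu, Y. (2026). Bradley–Terry model under general comparison graphs. arXiv:2610.06237.

Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. *ACM Symposium on Theory of Computing*.

Hay, M., Li, C., Miklau, G., and Jensen, D. (2009). Accurate estimation of the degree distribution of private networks. *IEEE International Conference on Data Mining*, 169–178.

Karwa, V. and Slavković, A. (2016). Inference using noisy degrees: Differentially private β-model and synthetic graphs. *The Annals of Statistics*, **44**, 87–112.

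Kelner, J. and Maymounkov, P. (2011). Electric routing and concurrent flow cutting. *Theoretical Computer Science*, **412**.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.

Mandal, B. and Nandy, S. (2026). Privacy utility trade offs for parameter estimation in degree heterogeneous higher order networks. arXiv:2602.03948.

Peng, P., Qu, L., Wang, Q., Wang, S., and Yan, T. (2025). Maximum likelihood estimation in the sparse Rasch model. arXiv:2501.07770.

Proserpio, D., Goldberg, S., and McSherry, F. (2014). Calibrating data to sensitivity in private data analysis. *Proceedings of the VLDB Endowment*, **7**.

Wang, Q., Yan, T., Jiang, B., and Leng, C. (2022). Two-mode networks: Inference with as many parameters as actors and differential privacy. *Journal of Machine Learning Research*, **23**(292), 1–38.

Xia, X. and Gu, J. (2026). Differentially private statistical inference for rankings from pairwise comparisons. arXiv:2611.13485.

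Yan, T. (2021). Directed networks with a differentially private bi-degree sequence. *Statistica Sinica*, **31**, 2031–2050.

Yang, Y. and Ma, C. (2024). Random pairing MLE for estimation of item parameters in Rasch model. arXiv:2406.13989.
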